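# A Short Proof and a Correction of the Mean-Squared Error Expansion for Offline Temporal Difference Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper expands the Mean-Squared Error (MSE) of offline mean-path TD(0) on a scalar linear quadratic system to second order in the sampling interval $h$. Its proof evaluates double sums of eighth-order Gaussian moments by computer algebra. We derive the expansion by hand from a telescoping identity, a one-step conditional mean, and a one-step conditional variance. The derivation shows that the theorem is false as printed, because several of its coefficients and sign claims are wrong. We give counterexamples and prove the corrected theorem under the same hypotheses, with explicit constants and an $O(h^3)$ remainder that is uniform in the data budget.

## 1 Introduction

When Temporal Difference (TD) learning is applied to a continuous-time system, the sampling interval $h$ affects both the size of each update and the number of trajectories that a data budget $B$ can buy. Anonymous (n.d.), which we call the *source paper*, studies this dependence for

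$$dx(s)=ax(s)\,ds+\sigma\,dw(s),\qquad x(0)=0,\qquad V=-\mathbb E\int_0^\infty\gamma^s x(s)^2\,ds. \tag{1}$$

Its main result, Theorem 4.1, writes the error after $t$ offline updates as $C_0+C_1h+C_2h^2+O(h^3)$. The proof derives joint moments of the state, evaluates five expectations separately with the help of Mathematica, and expands each in $h$.

This note makes two contributions. The first is a simpler proof. The semi-gradient is affine in the parameter, so its mean and variance determine all five expectations. The variance is a single sum of one-step conditional variances, and to leading order each is proportional to the square of an explicit cubic polynomial. This removes the joint moments, the double sums and the symbolic computation.

The second is a correction. **The printed theorem cannot be proved as it stands** (Proposition 4.3). For example, it predicts an error of $O(h^3)$ when TD starts at the true parameter, whereas the error has exact order $h^2$ for any fixed number of trajectories. Our Theorem 4.1 gives both expansions of the source theorem with the correct coefficients, for every initialization, learning rate, number of updates and budget. Corollary 4.2 determines when the claimed signs hold.

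## 2 Related Works

**Temporal discretization.** The sampling model is due to Zhang et al. (2023), who computed the MSE of Monte Carlo estimation under it. The source paper is the closest work and contains the only derivation of the TD expansion that we know. We keep its first step, which unrolls the recursion and discards terms of degree at least three, but we assume none of its lemmas.

**Continuous-time RL.** Jia & Zhou (2022) interpret continuous-time TD through martingale conditions. Kobeissi & Bach (2022) identify the leading conditional mean and variance of a single TD error as the time step vanishes. Our one-step computations are versions of theirs for Gaussian transitions and polynomial functions. Mou (2025) gives statistical guarantees for least-squares TD on diffusions.

**Theoretical analysis of TD.** The mean-path algorithm comes from Bhandari et al. (2018), and Singh & Dayan (1998) give analytical MSE curves for tabular TD. Computing the variance of a cumulative reward through its value function is a classical method (see Mandl, 1971; Sobel, 1982). Our main simplification is to apply it with the semi-gradient itself in the role of the reward.

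## 3 Problem Setting

### 3.1 The system

In (1), $w$ is a Wiener process, $a<0$, $\sigma>0$ and $\gamma\in(0,1)$. The process is Markov and centred Gaussian. Given $x(s)=x$,

$$x(s+\tau)\sim\mathcal N\big(e^{a\tau}x,\;v(\tau)\big),\qquad v(\tau)=\frac{\sigma^2(e^{2a\tau}-1)}{2a}. \tag{2}$$

Note that $v'(\tau)=\sigma^2e^{2a\tau}=2av(\tau)+\sigma^2$. Put

$$\lambda=2a+\ln\gamma<0,\qquad c=-\frac{\sigma^2}{\ln\gamma}>0,\qquad \phi(x)=x^2+c.$$

The value estimate is $V_\theta=\phi(0)\theta=c\theta$. Since $V=-\int_0^\infty\gamma^sv(s)\,ds=c/\lambda$, the true parameter is $\theta^*=1/\lambda$.

### 3.2 The offline dataset

Fix a horizon $T>0$ and integers $N\ge2$ and $M\ge1$, with $h=T/N<1$. Each of $M$ independent trajectories is observed at times $0,h,\dots,(N-1)h$. It yields $n=N-1$ transitions $(x,r,y)$ from state $x$ to state $y$, with reward $r=-hx^2$. The budget is $B=MN$, so

$$\frac hB=\frac{h^2}{MT},\qquad \frac{h^2}{B}\le\frac{h^3}{T}. \tag{3}$$

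### 3.3 The algorithm and its error

Let a bar denote the average over all $Mn$ transitions. From a deterministic $\theta_0$, with learning rate $\alpha>0$, the algorithm iterates

$$\theta_{t+1}=\theta_t+\alpha\bar g(\theta_t),\qquad \bar g(\theta)=b+A\theta,$$

where

$$b=\overline{\phi(x)r},\qquad A=\overline{\phi(x)\big(\gamma^h\phi(y)-\phi(x)\big)}.$$

Its error is $\mathrm{MSE}_t=\mathbb E(V_{\theta_t}-V)^2=c^2\,\mathbb E(\theta_t-\theta^*)^2$. We write $\delta=\theta_0-\theta^*$ and, as in the source paper,

$$\mathcal I_1=\mathbb E b,\quad \mathcal I_2=\mathbb E A,\quad \mathcal I_3=\mathbb E b^2,\quad \mathcal I_4=\mathbb E A^2,\quad \mathcal I_5=\mathbb E[Ab].$$

Constants in $O(\cdot)$ may depend on the fixed parameters, including $T,\alpha,t,\theta_0$. They never depend on $h$, $M$ or $B$.

## 4 Theoretical Results

### 4.1 MSE of offline mean-path TD(0)

The mean of the semi-gradient is described by $f(s)=\mathbb E[x(s)^2\phi(x(s))]=3v(s)^2+cv(s)$ and the constants

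$$C_{11}=-\frac1T\int_0^Tf,\qquad C_{12}=\frac{\frac32f(T)+C_{11}}T,\qquad C_{23}=\frac{\lambda}{2T}\Big(3\lambda\int_0^Tv^2+c\,v(T)\Big).$$

Its variance is described by two cubics in $x$,

$$p(s,x)=v(2T-2s)\,x^3+f(T-s)\,x,\qquad q(s,x)=\sigma^2x\,\phi(x),$$

and by the inner product

$$\langle u,z\rangle=\frac4{\sigma^2T}\int_0^T\mathbb E\big[u(s,x(s))\,z(s,x(s))\big]\,ds,\qquad \|u\|^2=\langle u,u\rangle.$$

For $u=u_3x^3+u_1x$ and $z=z_3x^3+z_1x$, the integrand is $15u_3z_3v^3+3(u_3z_1+u_1z_3)v^2+u_1z_1v$. Thus all the integrals here are elementary integrals of sums of exponentials. Finally, set $\psi_\theta=(\lambda\theta-1)p+\theta q$.

**Theorem 4.1 (Mean-Squared Error, corrected).** *For every $t\ge1$, $\alpha>0$ and $\theta_0\in\mathbb R$,*

$$\begin{aligned}\mathrm{MSE}_t=c^2\Big\{&\delta^2+2t\alpha\delta(\mathcal I_1+\theta_0\mathcal I_2)+t^2\alpha^2(\mathcal I_3+2\theta_0\mathcal I_5+\theta_0^2\mathcal I_4)\\&+t(t-1)\alpha^2\delta(\mathcal I_5+\theta_0\mathcal I_4)\Big\}+O(h^3).\end{aligned} \tag{4}$$

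*Moreover,*

$$\mathrm{MSE}_t=C_0+C_1h+C_2h^2+O(h^3), \tag{5}$$

*where, with $K=t\|\psi_{\theta_0}\|^2+(t-1)\delta\langle\psi_{\theta_0},\lambda p+q\rangle$,*

$$\begin{aligned}C_0&=c^2\delta^2,\\ C_1&=c^2t\alpha\big[-2\lambda C_{11}\delta^2+\alpha K/B\big],\\ C_2&=c^2t\alpha\big[2C_{23}\theta_0\delta-2\lambda C_{12}\delta^2+(2t-1)\alpha\lambda^2C_{11}^2\delta^2\big].\end{aligned}$$

The proof is in Appendix A.1. The source theorem also displays a term proportional to $h^2/B$. By (3), that term lies within the $O(h^3)$ remainder whatever its coefficient, so omitting it loses nothing.

### 4.2 Signs and the choice of temporal resolution

**Corollary 4.2 (Signs).** *We have $C_0\ge0$, $C_{11}<0$, $C_{12}>0$ and $C_{22}:=C_{23}-\lambda C_{12}>0$. If $\delta\ne0$, then:*

*(i) $C_1<0$ if and only if $B>\alpha K/(2\lambda C_{11}\delta^2)$.*

*(ii) $C_2>0$ if and only if $2(C_{12}+\theta_0C_{22})/\delta+(2t-1)\alpha\lambda^2C_{11}^2>0$. This holds for every $\theta_0\ge0$.*

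*When both conditions hold, the quadratic in (5) is minimized at $h^*=-C_1/(2C_2)>0$, which equals a constant independent of $B$ plus $O(1/B)$.*

The source paper's conclusion about the shape of the quadratic therefore survives for large budgets and nonnegative initializations. These include the values $\theta_0=0$ and $\theta_0=0.4$ of its Figure 1.

### 4.3 Comparison with the printed theorem

In our notation, Equation 7 of the source paper asserts (5) with $C_1$ and $C_2$ replaced by

$$\begin{aligned}\tilde C_1&=c^2t\alpha\delta^2\big[-2\lambda C_{11}+(2t-1)\alpha\lambda^2\tilde C_{31}/B\big],\\ \tilde C_2&=c^2t\alpha\delta^2\big[2\tilde C_{23}-2\lambda C_{12}+(2t-1)\alpha\lambda^2(C_{11}^2+\tilde C_{320}/B)\big],\end{aligned}$$

where $\tilde C_{23}>0$, $\tilde C_{31}<0$ and $\tilde C_{320}>0$. Its $C_0$, $C_{11}$ and $C_{12}$ agree with ours, as one sees by substituting

$$\int_0^Tv=\frac{v(T)-\sigma^2T}{2a},\qquad \int_0^Tv^2=\frac{\sigma^4(3-4e^{2aT}+e^{4aT}+4aT)}{16a^3}.$$

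Its Equation 6 is (4) plus the extra term

$$c^2t(t-1)\alpha^2\theta_0(\mathcal I_5+\theta_0\mathcal I_4). \tag{6}$$

**Proposition 4.3 (Counterexamples).** *As $h\to0$, each of the following formulas of the source paper is wrong by a term of exact order $h^2$:*

*(i) Equation 7, when $\theta_0=\theta^*$ and $M$ is fixed;*

*(ii) Equation 7, when $\theta_0=0$ and $M=N$;*

*(iii) Equation 6, when $t\ge2$, $\theta_0\notin\{0,\theta^*\}$ and $M=N$.*

Item (iii) appears to be a transcription error, since Equation 33 in the source appendix agrees with (4). The other two errors also occur in that appendix. In (i), the omitted contribution is the noise in the next state, represented here by $q$.

The unconditional claims $C_1\le0$ and $C_2\ge0$ fail as well. At $\theta_0=\theta^*$ we have $C_1>0$. As a function of $\theta_0$, the coefficient $C_2$ has a simple zero at $\theta^*$ whenever $C_{23}\ne0$, so it changes sign there.

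## 5 Limitations and Future Work

Like the source theorem, our result concerns a scalar system and a fixed number of updates. The remainder is not claimed to be uniform in $t$, so the converged iterate needs a separate analysis. Also, $h^*$ minimizes only the quadratic part of (5). Locating the minimizer of the exact MSE would require further control of the remainder near $h^*$.

## 6 Conclusion

To second order in $h$, the error of offline mean-path TD(0) is determined by the mean and variance of the semi-gradient. Both can be computed one transition at a time. This gives a short proof of the expansion and corrects its coefficients.

## References

- Anonymous. The effect of temporal resolution in offline temporal difference estimation. Manuscript under double-blind review, n.d.
- J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *Conference on Learning Theory*, 2018.
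- Y. Jia and X. Y. Zhou. Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. *Journal of Machine Learning Research*, 23(154):1–55, 2022.
- Z. Kobeissi and F. Bach. Temporal difference learning with continuous time and state in the stochastic setting. arXiv:2202.07960, 2022.
- P. Mandl. On the variance in controlled Markov chains. *Kybernetika*, 7(1):1–12, 1971.
- W. Mou. Statistical guarantees for continuous-time policy evaluation: Blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.
- S. Singh and P. Dayan. Analytical mean squared error curves for temporal difference learning. *Machine Learning*, 1998.
- M. J. Sobel. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 19:794–802, 1982.
- Z. Zhang, J. Kirschner, J. Zhang, F. Zanini, A. Ayoub, M. Dehghan, and D. Schuurmans. Managing temporal resolution in continuous value estimation: A fundamental trade-off. *Advances in Neural Information Processing Systems*, 36, 2023.

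## A Appendix

### A.1 Proof of Theorem 4.1

We bound the size of the semi-gradient, compute its mean and variance, and then unroll the recursion.

For one trajectory and a fixed $\theta$, write $x_k=x(kh)$, $\phi_k=\phi(x_k)$, and

$$Y_k=\phi_k\big(-hx_k^2+\theta(\gamma^h\phi_{k+1}-\phi_k)\big),\qquad S=\sum_{k=0}^{n-1}Y_k.$$

Then $\bar g(\theta)$ is the average of $M$ independent copies of $S/n$, and $nh=T-h\ge T/2$.

Let $\mathbb E_x$ denote expectation for the process started at $x$. In an identity between polynomials in $x$, the symbol $O(h^j)$ denotes a polynomial of bounded degree whose coefficients are $O(h^j)$, uniformly in the time indices. Such a bound is preserved by differentiation in $x$. By (2), it is also preserved by $P\mapsto\mathbb E_xP(x(\tau))$ for $0\le\tau\le T$.

**Lemma A.1 (Size).** *For each fixed $1\le m<\infty$, both $A$ and $b$ are $O(h)$ in $L^m$.*

*Proof.* Each moment of $x_k$ is bounded uniformly in $k$ and $h$, which gives the claim for $b$. For $A$, use the identity familiar from the evaluation of $\int w\,dw$:

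$$\phi_k(\gamma^h\phi_{k+1}-\phi_k)=(\gamma^h-1)\phi_k\phi_{k+1}-\tfrac12(\phi_{k+1}-\phi_k)^2+\tfrac12(\phi_{k+1}^2-\phi_k^2).$$

The first term is $O(h)$ in $L^m$. So is the second, by Hölder's inequality, because $\phi_{k+1}-\phi_k=(x_{k+1}-x_k)(x_{k+1}+x_k)$ and $x_{k+1}-x_k$ is centred Gaussian with variance $O(h)$. The third term telescopes, so its average over $k$ is $O(1/n)=O(h)$ in $L^m$. Minkowski's inequality completes the proof. ∎

**Lemma A.2 (Mean).** *For each fixed $\theta$,*

$$\mathbb E\bar g(\theta)=(1-\lambda\theta)(C_{11}h+C_{12}h^2)+\theta C_{23}h^2+O(h^3).$$

*Proof.* By (2), $\gamma^\tau\mathbb E_x\phi(x(\tau))=e^{\lambda\tau}x^2+\gamma^\tau(v(\tau)+c)$. Its derivative in $\tau$ is $\lambda\big(e^{\lambda\tau}x^2+\gamma^\tau v(\tau)\big)$. Taylor's formula at $\tau=0$ therefore gives

$$\mathbb E[Y_k\mid x_k=x]=h(\lambda\theta-1)\,x^2\phi(x)+\tfrac12h^2\lambda\theta\,\phi(x)(\lambda x^2+\sigma^2)+O(h^3). \tag{7}$$

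At $x=x(s)$, the polynomial $x^2\phi(x)$ has mean $f(s)$, and $\phi(x)(\lambda x^2+\sigma^2)$ has mean

$$\lambda(3v^2+cv)+\sigma^2(v+c)=3\lambda v^2+cv'.$$

Now average over $k$. By a Riemann sum, the second term of (7) contributes $\theta C_{23}h^2+O(h^3)$. For the first term, the trapezoidal rule and $f(0)=0$ give

$$h\sum_{k=0}^{n-1}f(kh)=\int_0^{T-h}f-\frac h2f(T-h)+O(h^2)=\int_0^Tf-\frac{3h}2f(T)+O(h^2).$$

Dividing by $nh=T-h$ shows that the average of $f(kh)$ is $-C_{11}-C_{12}h+O(h^2)$. ∎

**Lemma A.3 (Variance).** *For each fixed $\theta$,*

$$\operatorname{Var}\bar g(\theta)=\|\psi_\theta\|^2\,\frac hB+O(h^3).$$

*Proof.* Let $U_k(x)=\mathbb E\big[\sum_{k<j<n}Y_j\mid x_{k+1}=x\big]$ be the expected remainder of $S$ after transition $k$. We first find its derivative. By (2),

$$\begin{aligned}\partial_x\,\mathbb E_x\big[x(\tau)^2\phi(x(\tau))\big]&=4e^{4a\tau}x^3+2\big(6v(\tau)+c\big)e^{2a\tau}x\\&=\frac2{\sigma^2}\,\partial_\tau\big[v(2\tau)x^3+f(\tau)x\big].\end{aligned}$$

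By (7), up to $O(h)$, the derivative $U_k'(x)$ is $h(\lambda\theta-1)$ times the sum of this expression over $\tau=jh$, $0\le j<n-k-1$. Replacing this Riemann sum by the integral over $[0,T-kh]$ costs another $O(h)$. Hence

$$U_k'(x)=\frac2{\sigma^2}(\lambda\theta-1)\,p(kh,x)+O(h). \tag{8}$$

Next, reveal the trajectory one state at a time. By the Markov property, $\mathbb E[S\mid x_0,\dots,x_{k+1}]$ is a function of $x_0,\dots,x_k$ plus $Q_k(x_k,x_{k+1})$, where

$$Q_k(x,y)=\theta\gamma^h\phi(x)\phi(y)+U_k(y).$$

Martingale increments are orthogonal and $x_0$ is deterministic, so

$$\operatorname{Var}S=\sum_{k=0}^{n-1}\mathbb E\operatorname{Var}\big(Q_k(x_k,x_{k+1})\mid x_k\big). \tag{9}$$

By (7), $Q_k$ is a polynomial of degree at most four with uniformly bounded coefficients. For a standard normal $Z$, the variance of $Q_k(x,y+\varepsilon Z)$ is an even polynomial in $\varepsilon$, of the form $\varepsilon^2(\partial_yQ_k(x,y))^2+O(\varepsilon^4)$. Take $y=e^{ah}x$ and $\varepsilon^2=v(h)=\sigma^2h+O(h^2)$. By (8),

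$$\partial_yQ_k(x,e^{ah}x)=2\theta x\phi(x)+U_k'(x)+O(h)=\frac2{\sigma^2}\psi_\theta(kh,x)+O(h).$$

Thus (9) becomes a Riemann sum:

$$\operatorname{Var}S=\frac{4h}{\sigma^2}\sum_{k=0}^{n-1}\mathbb E\,\psi_\theta(kh,x_k)^2+O(h)=T\|\psi_\theta\|^2+O(h).$$

Finally, $\operatorname{Var}\bar g(\theta)=\operatorname{Var}S/(Mn^2)$, and $T/(Mn^2)=h/B+O(h^3)$ by (3). ∎

*Proof of Theorem 4.1.* Put $g=\bar g(\theta_0)=b+A\theta_0$. Each update multiplies the semi-gradient by $1+\alpha A$, so

$$\theta_t-\theta^*=\delta+\alpha g\sum_{j=0}^{t-1}(1+\alpha A)^j.$$

Square this identity. By Lemma A.1 and Hölder's inequality, every monomial of degree at least three in $(A,g)$ has expectation $O(h^3)$. Therefore

$$\mathrm{MSE}_t/c^2=\delta^2+2t\alpha\delta\,\mathbb Eg+t^2\alpha^2\,\mathbb Eg^2+t(t-1)\alpha^2\delta\,\mathbb E[Ag]+O(h^3). \tag{10}$$

This is (4).

Since $\bar g(\theta_0\pm1)=g\pm A$ and $1-\lambda\theta_0=-\lambda\delta$, Lemma A.2 gives

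$$\mathbb Eg=-\lambda\delta(C_{11}h+C_{12}h^2)+\theta_0C_{23}h^2+O(h^3),\qquad \mathbb EA=-\lambda C_{11}h+O(h^2).$$

Lemma A.3 and the identity $4\operatorname{Cov}(A,g)=\operatorname{Var}(g+A)-\operatorname{Var}(g-A)$ then give

$$\begin{aligned}\mathbb Eg^2&=\lambda^2C_{11}^2\delta^2h^2+\|\psi_{\theta_0}\|^2\,h/B+O(h^3),\\ \mathbb E[Ag]&=\lambda^2C_{11}^2\delta\,h^2+\langle\psi_{\theta_0},\lambda p+q\rangle\,h/B+O(h^3).\end{aligned}$$

Substituting into (10) yields (5). ∎

### A.2 Proofs of Corollary 4.2 and Proposition 4.3

*Proof of Corollary 4.2.* Clearly $C_0\ge0$. The function $f$ increases strictly from $f(0)=0$, so $0<-C_{11}<f(T)$. Hence $C_{12}>0$, and

$$C_{22}=\frac{3\lambda^2}{2T}\int_0^Tv^2-\frac\lambda T\Big(f(T)+C_{11}+\tfrac32v(T)^2\Big)>0.$$

Part (i) follows from $\lambda C_{11}>0$. The equivalence in (ii) follows from $C_{23}\theta_0-\lambda C_{12}\delta=C_{12}+\theta_0C_{22}$. If $\theta_0\ge0$, then $\delta>0$ and both summands in that condition are positive. Finally, $C_1$ is affine in $1/B$ and $C_2$ is independent of $B$, which gives the claim about $h^*$. ∎

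*Proof of Proposition 4.3.* (i) When $\delta=0$, all printed coefficients vanish, so the printed formula claims $\mathrm{MSE}_t=O(h^3)$. But $\psi_{\theta^*}=\theta^*q$, so (3) and (5) give

$$\mathrm{MSE}_t=\frac{(ct\alpha\theta^*)^2\|q\|^2}{MT}\,h^2+O(h^3).$$

The coefficient of $h^2$ is positive.

(ii) When $M=N$, we have $h/B=h^3/T^2$, so every term containing $1/B$ joins the remainder. At $\theta_0=0$, the printed expansion then exceeds (5) by $2c^2t\alpha(\theta^*)^2\tilde C_{23}h^2+O(h^3)$, and $\tilde C_{23}>0$.

(iii) We have $\mathcal I_5+\theta_0\mathcal I_4=\mathbb E[Ag]$. When $M=N$, the extra term (6) therefore equals $c^2t(t-1)\alpha^2\theta_0\delta\lambda^2C_{11}^2h^2+O(h^3)$. Its leading coefficient is nonzero under the stated assumptions. ∎
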